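\documentclass[a4paper,onecolumn]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\def\x{\boldsymbol{x}}
\def\z{\boldsymbol{z}}
\def\bI{\boldsymbol{I}}
\def\cD{\mathcal D}
\def\cJ{\mathcal J}
\def\cZ{\mathcal Z}
\def\rd{\rho_{\rm del}}
\def\rs{\rho_{\rm mem}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The price of delay and memory in complementary delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
In complementary delivery, one bit stream must let a decoder that knows $X$ reproduce $Y$,
and a decoder that knows $Y$ reproduce $X$. We study zero-error variable-length sequential
codes for finite memoryless sources. When $H(X|Y)=H(Y|X)=H>0$, the least redundancy at
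delay $d$ is $(\sigma^2/(4H)+o(1))/d$, and the least redundancy of an encoder with $2^b$
states is $(\sigma^2/4+o(1))/b$. Here $\sigma^2$ is the variance of $\log(P_X(X)/P_Y(Y))$.
Either decoder alone can be served with exponentially small redundancy. For any number of
decoders, we find the exact memory constant and give a single-letter criterion that
decides whether the redundancy at delay $d$ is of order $1/d$ or exponentially small. For
two decoders we also describe the transition between these regimes. The converse is a
cut-set bound whose cut changes with the data. It is met by a binning code that loses an
exponentially small fraction of a bit per block.
\end{abstract}

%%%%%%%%
\section{Introduction}

Among the source networks that grew out of the work of Slepian and Wolf \cite{SW}, the
broadcast satellite of Wyner, Wolf and Willems \cite{WWW} has a particularly simple
solution. Its downlink serves all stations at the rate needed by the most demanding one
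(see also \cite{CK}). The two-station downlink is called complementary delivery. Kimura,
Uyematsu and Kuzuoka \cite{KUK} constructed universal block codes for it by edge coloring,
and showed that sharing the codeword costs nothing in error exponent either. Their results
were extended to many decoders in \cite{KUKW}. Codes formed by adding two Slepian--Wolf
codewords were given in \cite{KKU}.

This paper asks whether sharing remains free when the delay, or the number of states of
the encoder, is limited. For a single decoder, sequential codes improve greatly on block
codes: their redundancy decays exponentially in the delay \cite{SMFZ}. We show that a
second decoder can destroy this behavior, and we find the exact price. If
$H(X|Y)=H(Y|X)=H>0$, the least redundancies of zero-error codes with delay $d$ and with
$b$ bits of encoder memory are
\[
  \rd(d)=\frac{\sigma^2+o(1)}{4Hd},\qquad
  \rs(b)=\frac{\sigma^2+o(1)}{4b},\qquad
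  \sigma^2=\Var\log\frac{P_X(X)}{P_Y(Y)} .
\]
The two conditional entropies are equal whenever the stations have identically distributed
sources. When $\sigma^2>0$, redundancy $\rho$ thus requires a number of states exponential
in $1/\rho$, although polynomially many suffice for either decoder alone. The effect
persists near equality, where the delay exponent is asymptotically proportional to
$|H(X|Y)-H(Y|X)|$. For any number of decoders we obtain the exact memory constant, and we
determine when the redundancy at delay $d$ is of order $1/d$.

The closest earlier results concern relays that add independent packet streams and must
choose between waiting for a partner packet and sending uncoded \cite{HY,CSBY}. The queue
in our code is of that kind. We show that correlated sources can be reduced to such a
queue, and that no code of any other form does better to first order. The reduction is the
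main difficulty, because one lost bit per block is already of the order of the answer.
Describing the type of a block of length $L$ takes order $\log L$ bits, and fixed-rate
Slepian--Wolf binning generally needs a margin of order $\sqrt L$. Our code bins each block
slightly \emph{below} its conditional entropy. The remainder for each decoder is sent
later, masked by a hash of that decoder's new side information. For the other decoders, the
masked remainder is then a useful part of the next bin index.

Several ingredients are borrowed. We use a balanced coloring argument as in \cite{AC}, and
reuse the slack of an arithmetic code as in bits-back coding and asymmetric numeral systems
\cite{FH,Duda}. The counting step of the converse goes back to \cite{Barron,ZL}. For two
decoders, the functional that appears is the truncated variation \cite{LM} of a random
walk. Fluctuations of information are also a known obstruction to efficient isomorphisms in
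ergodic theory \cite{Parry,HP}. Error exponents of fixed-rate streaming with side
information, a different question, are treated in \cite{CS}.

Section \ref{sec:pre} gives notation and introduces switching sums. Section
\ref{sec:previous} formulates the problem and recalls what is known. The code is built in
Section \ref{sec:construct}, and the main theorems are proved in Section \ref{sec:theorem}.
Section \ref{sec:near} treats nearly balanced sources and unknown sources. Section
\ref{sec:conclude} lists what remains open.

%%%%%%%%
\section{Preliminaries}
\label{sec:pre}

\subsection{Basic definitions}

Logarithms are to base 2. The letters $Z_1,Z_2,\dots$ are independent copies of a random
variable $Z$ whose distribution $P$ is positive on a finite set $\cZ$. A \emph{network} is
a finite set $\cD$ of decoders. Decoder $j$ observes $X_j=f_j(Z)$, letter by letter, and
must reproduce $Z$. This includes the networks of \cite{KUKW}. In the \emph{two-decoder
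system}, $\cZ$ is the support of $P_{XY}$, $X_1=X$ and $X_2=Y$. Put
\[
  \imath_j(z)=-\log P(z|f_j(z)),\qquad H_j=H(Z|X_j),\qquad H=\max_jH_j .
\]
We assume $H>0$. With $A=\max_z\log(1/P(z))$ we have $0\le\imath_j\le A$. On a word,
$\imath_j$ denotes the sum over its letters.

Decoders whose maps $f_j$ induce the same partition of $\cZ$ are identified. Decoder $j$ is
\emph{critical} if $H_j=H$. Let $\cJ$ be the set of critical decoders and $m=|\cJ|$. For
distinct $i,j\in\cJ$ we have $H(X_i|X_j)>0$. Indeed, $H(X_i)=H(X_j)$, so otherwise each
variable would determine the other.

Besides Hoeffding's inequality, we use the following Chernoff bound. If $\Sigma$ is a sum
of independent variables with values in $[0,p]$ and $E\Sigma\le M$, then
\begin{equation}
  \Pr\{\Sigma>(1+\delta)M\}\le e^{-\delta^2M/(3p)}\qquad(0<\delta\le1).
  \label{eq:chernoff}
\end{equation}

\subsection{Switching sums}

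For $B\ge0$ define
\[
  S_T(B)=\max_{j_1,\dots,j_T\in\cJ}
  \Bigl\{\sum_{t=1}^T\imath_{j_t}(Z_t)-B\cdot|\{t<T:j_t\ne j_{t+1}\}|\Bigr\}.
\]
This is the largest amount of information that can be collected by following one critical
decoder at a time, when each change of decoder costs $B$.

\begin{lemma}\label{lemma:limit}
The limit $G(B)=\lim_{T}ES_T(B)/T-H$ exists, is nonnegative and is nonincreasing in $B$.
For every $T$,
\[
  T(H+G(B))\le ES_T(B)\le T(H+G(B))+B .
\]
\end{lemma}

\begin{proof}
Let $S'_{T'}$ be the switching sum of the $T'$ letters after time $T$. Cutting and joining
sequences of decoders gives $S_{T+T'}\le S_T+S'_{T'}\le S_{T+T'}+B$. So $ES_T$ is
subadditive and $ES_T-B$ is superadditive, and Fekete's lemma gives the limit and the
bounds. The other claims follow from the definition.
\end{proof}

\begin{lemma}\label{lemma:two}
If $\cJ=\{1,2\}$ and $\sigma^2=\Var(\imath_2(Z)-\imath_1(Z))$, then for $B>0$
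\[
  \frac{\sigma^2}{4B+2A}\le G(B)\le\frac{\sigma^2}{4B}.
\]
\end{lemma}

\begin{proof}
Let $S_0^{(j)}=0$ and
$S_t^{(j)}=\max_i\{S_{t-1}^{(i)}+\imath_i(Z_t)-B\,\mathbf 1[i\ne j]\}$. Then
$S_t-B\le S_t^{(j)}\le S_t$. Put $D_t=S_t^{(2)}-S_t^{(1)}$ and
\[
  \xi_t=\imath_2(Z_t)-\imath_1(Z_t),\quad
  o_t=(D_{t-1}+\xi_t-B)^+,\quad u_t=(-D_{t-1}-\xi_t-B)^+ .
\]
At time $t$, $S^{(1)}$ grows by $\imath_1(Z_t)+o_t$ and $S^{(2)}$ grows by
$\imath_2(Z_t)+u_t$. Hence
\begin{equation}
  D_t=D_{t-1}+\xi_t-o_t+u_t\in[-B,B],\qquad 0\le o_t,u_t\le A, \label{eq:walk}
\end{equation}
and the time averages of $Eo_t$ and $Eu_t$ both tend to $G(B)$. Since $o_t>0$ forces
$D_t=B$ and $u_t>0$ forces $D_t=-B$,
\[
  (D_{t-1}+\xi_t)^2=D_t^2+2B(o_t+u_t)+o_t^2+u_t^2 .
\]
The left side has expectation $ED_{t-1}^2+\sigma^2$. Averaging over $t$ and using
$0\le o_t^2+u_t^2\le A(o_t+u_t)$ gives $4BG(B)\le\sigma^2\le(4B+2A)G(B)$.
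\end{proof}

For a continuous path $W:[0,u]\to\mathbb R^{\cJ}$ define
\[
  \Lambda_u(W)=\sup\Bigl\{\sum_{l=1}^{q}
  \bigl(W_{j_l}(t_l)-W_{j_l}(t_{l-1})\bigr)-(q-1)\Bigr\},
\]
where the supremum is over $q\ge1$, $0=t_0<\dots<t_q=u$ and $j_1,\dots,j_q\in\cJ$.

\begin{lemma}\label{lemma:kappa}
Let $W$ be a centered Brownian motion with the covariance matrix of
$(\imath_j(Z))_{j\in\cJ}$. Then the limits
\[
  \kappa=\lim_{B\to\infty}B\,G(B)=\lim_{u\to\infty}\frac1uE\Lambda_u(W)
  \qquad(u\mbox{ an integer})
\]
exist, agree and are finite. If the functions $\imath_j$, $j\in\cJ$, coincide on $\cZ$,
then $G\equiv0$. Otherwise $\kappa>0$.
\end{lemma}

\begin{proof}
This is proved in the Appendix.
\end{proof}

%%%%%%%%
\section{Previous results}
\label{sec:previous}

We first define the codes under study and then recall the known benchmarks.

\begin{definition}[Sequential code]
A sequential code is a family of maps $\varphi_t:\cZ^t\to\{0,1\}^*$ such that $\varphi_0$
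is empty and $\varphi_t(z^t)$ is a prefix of $\varphi_{t+1}(z^{t+1})$. Write $\ell_t$ for
the length of $\varphi_t(Z^t)$. The rate of the code is $\limsup_tE\ell_t/t$.
\end{definition}

\begin{definition}[Delay and memory]
The code has \emph{delay $d$} if, for every $j\in\cD$ and $t>d$, some map returns $z^{t-d}$
when given $f_j(z_1),\dots,f_j(z_t)$ and any binary string beginning with $\varphi_t(z^t)$,
for every $z^t\in\cZ^t$. It has \emph{memory $b$} if it has some finite delay and is
produced by a machine with at most $2^b$ states. The next state and the appended bits are
fixed functions of the current state and letter.
\end{definition}

Thus no errors are allowed, and the times at which bits are emitted carry no information.

\begin{definition}[Redundancy]
$\rd(d)$ is the infimum of the rates of codes with delay $d$, minus $H$. The quantity
$\rs(b)$ is defined in the same way for memory $b$.
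\end{definition}

Both quantities are nonnegative, because Kraft's inequality gives $E\ell_t\ge(t-d)H_j$. A
prefix block code of length $L$, used repeatedly, has delay less than $L$ and finite memory.
So the variable-length coding theorems of \cite{KUK,KUKW} give the following.

\begin{theorem}[\cite{KUK,KUKW}]
$\rd(d)\to0$ as $d\to\infty$, and $\rs(b)\to0$ as $b\to\infty$.
\end{theorem}

Block codes converge slowly in the two-decoder system with $H_1=H_2$. If $\ell$ is the
codeword length, Kraft's inequality gives $E2^{\imath_j(Z^L)-\ell}\le1$ for $j=1,2$. By
Jensen's inequality and the central limit theorem,
\begin{equation}
  \frac{E\ell}{L}-H\ \ge\ \frac{E\max_j\imath_j(Z^L)-1}{L}-H
  =\frac{\sigma+o(1)}{\sqrt{2\pi L}} . \label{eq:block}
\end{equation}
For one decoder without side information, Shayevitz, Meron, Feder and Zamir \cite{SMFZ}
showed that sequential codes attain redundancy exponentially small in the delay.

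%%%%%%%%
\section{Code construction}
\label{sec:construct}

Call $\eta>0$ \emph{admissible} if
\[
  (m-1)\eta<H(X_i|X_j)\quad(i\ne j\mbox{ in }\cJ),\qquad
  (m-1)\eta<H-H_i\quad(i\notin\cJ).
\]
Every small $\eta$ is admissible, and admissibility implies $(m-1)\eta<H$. Fix such an
$\eta$, an integer $K\ge2$ and a number $\tau>0$. For a block length $L$, put
\begin{align*}
  &\gamma=\lceil\tau L\rceil,\qquad r=5\gamma,\qquad v=\lfloor\eta L\rfloor,\qquad
   n=\lfloor LH\rfloor-2\gamma,\qquad \delta=2^{-\gamma/3},\\
  &B_0=(K-1)v,\qquad w_0=n-(m-1)(v+r)-mr .
\end{align*}
We take $\tau$ small and then $L$ large, so that $B_0>Kr$, $w_0\ge\gamma$, and
\begin{align}
  &(m-1)(v+2r)+2\gamma\le LH(X_i|X_j) &&(i\ne j\mbox{ in }\cJ),\label{eq:room}\\
  &w_0\ge LH_i+2\gamma &&(i\notin\cJ).\label{eq:passive}
\end{align}
Constants in $O(\cdot)$ may depend on everything except $L$.

For a block $\z\in\cZ^L$, let $\x_j$ be the side information of decoder $j$. The block is
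\emph{typical} if $|\imath_j(\z)-LH_j|\le\gamma$ for all $j\in\cD$, and
$P(\x_i|\x_j)\le2^{-LH(X_i|X_j)+\gamma}$ for all $i\ne j$ in $\cJ$.

An \emph{interval} is a nonempty set of consecutive integers in $\{0,\dots,2^r-1\}$. These
integers are identified with $r$-bit strings. The code uses the following hash functions,
which will be chosen in Lemma \ref{lemma:hash}:
\begin{itemize}
  \item a common string $C(\z)\in\{0,1\}^n$;
  \item for each $j\in\cJ$, a key $F_j(\x_j)\in\{0,1\}^r$ and a private string
        $V_j(\x_j)\in\{0,1\}^{v+r}$;
  \item for each $j\in\cJ$ and each interval $I$, a pointer $U_{j,I}(\z)\in I$.
\end{itemize}
A tuple of intervals $\bI=(I_j)_{j\in\cJ}$ determines the lengths
\[
  \lambda_j=\lceil\log|I_j|\rceil,\qquad v_j=v+\lambda_j,\qquad
  w=n-(m-1)(v+r)-\sum_{j\in\cJ}\lambda_j\ \ge w_0 .
\]
Given $\bI$ and $\z$, we write $C$ for the first $w$ bits of $C(\z)$, $V_j$ for the first
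$v_j$ bits of $V_j(\x_j)$, and $U_j$ for $U_{j,I_j}(\z)$. The \emph{label} of $\z$ for
decoder $j\in\cJ$ is
\[
  \bigl(U_j,\ C,\ (U_i\oplus F_i(\x_i),V_i)_{i\in\cJ\setminus\{j\}}\bigr).
\]
It ranges over a set of size
\begin{equation}
  N_j=|I_j|\,2^{\,w+(m-1)r+\sum_{i\ne j}v_i}=|I_j|\,2^{\,n-\lambda_j}\in(2^{n-1},2^n].
  \label{eq:N}
\end{equation}

The \emph{candidates} of decoder $j$ are the typical blocks $\z'$ that have the same $\x_j$
and the same label as $\z$. In lexicographic order, they are allotted consecutive disjoint
intervals of sizes
\begin{equation}
  \bigl\lfloor 2^rN_jP(\z'|\x_j)(1+\delta)^{-m}\bigr\rfloor . \label{eq:size}
\end{equation}
By typicality and (\ref{eq:N}), each size is at least $2^\gamma$ for large $L$. Lemma
\ref{lemma:hash} will show that the sizes add up to at most $2^r$.

A block $\z$ is \emph{bad} in any of three cases: it is not typical; $C(\z)$ begins with
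$\gamma$ zeros; or, for some $i\notin\cJ$, another typical block has the same $\x_i$ and
the same first $w_0$ bits of the common string. Other blocks are \emph{good}. This notion
does not depend on $\bI$.

Private strings are combined in an array with one row for each $j\in\cJ$ and columns
$1,2,\dots$. Rows are filled from the left, and $R_j(k)$ is the number of filled cells in
row $j$ after stage $k$. A column is \emph{complete} when all its cells are filled.
Initially $R_j(0)=0$, and all intervals in $\bI(1),\dots,\bI(K)$ equal $\{0,\dots,2^r-1\}$.

\medskip\noindent
[Encoding] Stage $k$ takes place when the $k$th block $\z_k$ has been read. It uses the
tuple $\bI(k)$. If $\z_k$ is good, the encoder proceeds as follows.
\begin{enumerate}
  \item Send the first $\gamma$ bits of $C$, then the $m$ headers $U_j\oplus F_j(\x_j)$,
        and then the rest of $C$.
  \item Set
        \begin{equation}
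          R_j(k)=\min_{i\in\cJ}\{R_i(k-1)+v_i+B_0\mathbf 1[i\ne j]\}. \label{eq:R}
        \end{equation}
        For each $j$ in turn, enter the first $R_j(k)-R_j(k-1)$ bits of $V_j$ in row $j$.
        The first bit to enter a column is stored and is not sent. Each later bit of that
        column is sent after adding the stored bit modulo 2. Send the remaining bits of
        $V_j$ uncoded. Erase the stored bits of complete columns.
  \item For each $j$, let $I_j(k+K)$ be the interval allotted to $\z_k$ among the
        candidates of decoder $j$. Erase $\z_k$ and $\bI(k)$.
\end{enumerate}
If $\z_k$ is bad, the encoder sends $\gamma$ zeros. It then sends the stored bits, the
tuples $\bI(k),\dots,\bI(k+K-1)$ and $\z_k$ in a fixed-length format of $O(L)$ bits.
Finally it restarts from the initial state, and stages are numbered from 1 again.

\medskip\noindent
[Decoding: $j\in\cJ$] Suppose that stage $k$ does not begin with $\gamma$ zeros.
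\begin{enumerate}
  \item Read the headers. Compute $F_j(\x_j)$ and recover $U_j\in I_j(k)$.
  \item If $k>K$, list the candidates for block $k-K$ and output the one whose interval
        contains $U_j$. Compute $\bI(k)$ from this block and $\bI(k-K)$.
  \item Compute $w$, all $v_i$ and all $R_i(k)$, and read the rest of the stage. Recover
        the bits of each complete column from the known bit in row $j$.
\end{enumerate}
After $\gamma$ zeros, the stored bits reveal the incomplete columns, and the transmitted
intervals identify the pending blocks.

\medskip\noindent
[Decoding: $i\notin\cJ$] Recover a good block from $\x_i$ and the first $w_0$ bits of $C$,
and read a bad block directly. Simulate the encoder to find the end of the stage.

\medskip
We now show that suitable hash functions exist and that decoding succeeds.

\begin{lemma}\label{lemma:hash}
There is $c>0$ such that, for all large $L$, the hash functions can be chosen with the
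following properties.
\begin{enumerate}
  \item[\rm(i)] For every $\bI$, $j\in\cJ$, $\x_j$ and label, the typical blocks with this
        side information and label have total $P(\cdot|\x_j)$-mass at most
        $(1+\delta)^m/N_j$.
  \item[\rm(ii)] A block is bad with probability at most $2^{-cL}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all values of all hash functions independently and uniformly. Fix $\bI$, $j$, $\x_j$
and a label. Start with all typical blocks having side information $\x_j$, and impose the
components of the label in $m$ steps.

In each of the first $m-1$ steps we impose $(U_i\oplus F_i,V_i)$ for one $i\ne j$.
Condition on all hash functions except $F_i$ and $V_i$. This fixes the blocks that survived
the earlier steps. Each of them survives the present step with probability $2^{-r-v_i}$.
The contributions of different values $\x_i$ to the surviving mass are independent, and by
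typicality each is at most $p=2^{-LH(X_i|X_j)+\gamma}$. Let $N$ be the number of possible
values of the components imposed up to and including this step. Then
$N\le2^{(m-1)(v+2r)}$, so (\ref{eq:room}) gives $1/(Np)\ge2^\gamma$.

In the last step we impose $(U_j,C)$ and condition on the other hash functions. Now the
contributions of different blocks are independent, and each is at most $p=2^{-LH+\gamma}$.
Here $N=N_j\le2^n$, so again $1/(Np)\ge2^\gamma$.

Apply (\ref{eq:chernoff}) at each step. If the previous steps succeeded, the mass after
step $l$ is at most $(1+\delta)^l/N$, except with probability $e^{-2^{\gamma/3}/3}$. There
are only $2^{O(L)}$ choices of $\bI$, $j$, $\x_j$ and the label. Hence (i) holds with
probability tending to 1.

A block is atypical with exponentially small probability, by Hoeffding's inequality. For
$i\notin\cJ$, at most $2^{LH_i+\gamma}$ typical blocks share a given $\x_i$. By
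(\ref{eq:passive}), a fixed typical block is therefore bad with probability at most
$(|\cD|+1)2^{-\gamma}$ over the choice of $C$. Markov's inequality shows that (ii) holds
with probability at least $1/2$ for a suitable $c$.
\end{proof}

\begin{lemma}\label{lemma:delay}
The code has delay $(K+1)L$ and memory $B_0+2mKr+L\log|\cZ|+O(\log L)$.
\end{lemma}

\begin{proof}
By (\ref{eq:R}), $\max_jR_j(k)\le\min_jR_j(k)+B_0$. It follows that
$0\le R_j(k)-R_j(k-1)\le v_j$, so encoding step 2 is well defined. Also, $\min_jR_j$ grows
by at least $v$ in each stage. As $B_0=(K-1)v$, every column used in stage $k-K$ is
complete by the end of stage $k-1$.

Suppose that a critical decoder has read stages $1,\dots,k-1$ correctly and knows their
tuples. If $k>K$, it knows all private strings of block $k-K$, and hence its own label for
that block. The new pointer $U_j$ lies in the interval allotted to $\z_{k-K}$ and in no
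other. So decoding step 2 is correct, and the decoder learns $\bI(k)$ before it needs any
length that depends on $\bI(k)$. For $k\le K$ this tuple is known from the start. At a bad
block, the decoder obtains the labels and allotted intervals of all pending blocks. The
other decoders succeed by the definition of a good block. No decoder reads past the end of
a stage, and block $k$ is recovered by stage $k+K$. This gives the delay.

Between letters, the encoder holds at most $B_0$ stored bits, the differences
$R_j-\min_iR_i$, $mK$ intervals, and an incomplete block. This gives the memory.
\end{proof}

%%%%%%%%
\section{Coding theorems}
\label{sec:theorem}

The length of the code above is controlled by a switching sum.

\begin{theorem}\label{theorem:direct}
Let $\eta$ be admissible and $\epsilon>0$. There is $c>0$ such that, for all large $B$,
some code has delay at most $(1+\epsilon)B/\eta$, memory at most $(1+\epsilon)B$, and rate
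at most
\[
  H+G(B)+2^{-cB}.
\]
\end{theorem}

\begin{proof}
Consider $k$ consecutive good blocks after a restart. For stage $t$ and $j\in\cJ$, put
\[
  n_j(t)=mr+w(t)+\sum_{i\ne j}v_i(t)=r+\log N_j(t)-\log|I_j(t)|,
\]
where the equality is (\ref{eq:N}). The sizes (\ref{eq:size}) are at least $2^\gamma$, so
\[
  \log|I_j(t+K)|\ge r+\log N_j(t)-\imath_j(\z_t)-\delta'
\]
with $\delta'=O(\delta)$. Therefore
\begin{equation}
  n_j(t)\le\imath_j(\z_t)+\log|I_j(t+K)|-\log|I_j(t)|+\delta'. \label{eq:tele}
\end{equation}
Over consecutive stages the logarithms telescope, and their total is at most $Kr$.

Every private bit produces one output bit, except the first bit of each column. So the
output of the $k$ stages has length
\[
  \sum_{t=1}^k\Bigl(mr+w(t)+\sum_iv_i(t)\Bigr)-\max_jR_j(k).
\]
Tracing the minimum in (\ref{eq:R}) backward gives decoders $j_1,\dots,j_k$, with $q$
changes say, such that $\max_jR_j(k)\ge\sum_tv_{j_t}(t)+qB_0$. The length is thus at most
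$\sum_tn_{j_t}(t)-qB_0$. Apply (\ref{eq:tele}) on each of the $q+1$ runs of equal decoders.
With $B'=B_0-Kr$, the length is at most
\[
  \sum_{t=1}^k\imath_{j_t}(\z_t)-qB'+Kr+k\delta' .
\]

Now take $k$ arbitrary blocks, of which $k_0$ are bad. Join the sequences of decoders
obtained for the stretches of good blocks. This needs at most $k_0$ more changes. Since
$\imath_j\ge0$, we get
\[
  \ell_{kL}\le S_{kL}(B')+k\delta'+(k_0+1)\,O(L).
\]
By Lemma \ref{lemma:hash}(ii), the rate is at most $H+G(B')+2^{-c'L}$ for some $c'>0$ and
all large $L$.

Finally, $B'=((K-1)\eta-5K\tau)L+O(1)$. Choose $K$ large and $\tau$ small, and let $L$ be
the least integer with $B'\ge B$. For large $B$, Lemma \ref{lemma:delay} gives the stated
delay and memory, and $G(B')\le G(B)$.
\end{proof}

The next theorem shows that every code must pay for a switching sum.

\begin{theorem}\label{theorem:converse}
For every $\epsilon>0$ there is $c>0$ such that, for all large $d$ and $b$,
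\[
  \rd(d)\ge G\bigl((1+\epsilon)Hd\bigr)-2^{-cd},\qquad
  \rs(b)\ge G\bigl((1+\epsilon)b\bigr)-2^{-cb}.
\]
\end{theorem}

\begin{proof}
Let $B=(1+\epsilon)Hd$ in the first case and $B=(1+\epsilon)b$ in the second. We claim
that, for some $c_1>0$, every code in the class satisfies
\begin{equation}
  \Pr\bigl\{\ell_t-\ell_s<\imath_j(Z_{s+1}^t)-B\bigr\}\le(AT+2)2^{-c_1B}
  \label{eq:cut}
\end{equation}
whenever $j\in\cJ$ and $0<t-s\le T$.

For delay $d$, put $\beta=\epsilon Hd/2$ and $t'=\max\{s,t-d\}$. Condition on $Z^s$ and on
the side information of decoder $j$ up to time $t$. The bits emitted during $(s,t]$ then
determine $Z_{s+1}^{t'}$. So at most $2^l$ values of this word are compatible with
$\ell_t-\ell_s=l$. Those with $\imath_j>l+\beta$ have total conditional probability at most
$2^{-\beta}$, and there are none if $l>AT$. Hence
$\imath_j(Z_{s+1}^{t'})\le\ell_t-\ell_s+\beta$, except with probability $(AT+1)2^{-\beta}$.
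By Hoeffding's inequality, $\imath_j(Z_{t'+1}^t)\le Hd+\beta$, except with probability
$e^{-2\beta^2/(dA^2)}$. Adding the two inequalities proves (\ref{eq:cut}).

For memory $b$, use the same conditioning. The bits emitted during $(s,t]$ and the state at
time $t$ determine $Z_{s+1}^t$. Otherwise two inputs, followed by any common continuation,
would look the same to decoder $j$, and the delay would be infinite. So at most $2^{l+b}$
words are compatible with $\ell_t-\ell_s=l$. The same count bounds the probability in
(\ref{eq:cut}) by $(AT+1)2^{-\epsilon b}$.

Now fix a window $(kT,(k+1)T]$. Except with probability $p=mT^2(AT+2)2^{-c_1B}$, the event
in (\ref{eq:cut}) occurs for no critical decoder and no subinterval of the window. We may
then choose the subintervals after seeing the data. Take the runs of a sequence of decoders
that attains the switching sum $S$ of the window, and add their inequalities. This gives
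$\ell_{(k+1)T}-\ell_{kT}\ge S-B$. Since $S\le AT$, Lemma \ref{lemma:limit} yields
\[
  \frac1TE\bigl[\ell_{(k+1)T}-\ell_{kT}\bigr]\ge H+G(B)-\frac BT-Ap .
\]
This holds for every $k$. Taking $T=\lceil2^{c_1B/4}\rceil$ completes the proof.
\end{proof}

Combining Theorems \ref{theorem:direct} and \ref{theorem:converse} with Lemma
\ref{lemma:kappa}, and letting $\epsilon\to0$, gives the main result.

\begin{corollary}\label{cor:general}
In every network with $H>0$,
\[
  \lim_{b\to\infty}b\,\rs(b)=\kappa .
\]
If $P_{X_i}(X_i)=P_{X_j}(X_j)$ almost surely for all critical $i$ and $j$, then $\rd(d)$
and $\rs(b)$ decay at least exponentially. Otherwise $\kappa>0$ and
\[
  \frac\kappa H\le\liminf_{d\to\infty}d\,\rd(d)\le\limsup_{d\to\infty}d\,\rd(d)
  \le\frac{\kappa}{\eta^*},
\]
where $\eta^*>0$ is the supremum of the admissible numbers.
\end{corollary}

The exponential case includes every network with only one critical decoder. In the
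two-decoder system with $H_1=H_2$ we have $\eta^*=H$, so the two delay bounds meet. Lemma
\ref{lemma:two} gives $\kappa=\sigma^2/4$.

\begin{corollary}\label{cor:two}
In the two-decoder system with $H(X|Y)=H(Y|X)=H>0$,
\[
  \lim_{d\to\infty}d\,\rd(d)=\frac{\sigma^2}{4H},\qquad
  \lim_{b\to\infty}b\,\rs(b)=\frac{\sigma^2}{4},
\]
where $\sigma^2=\Var\log(P_X(X)/P_Y(Y))$. One sequence of codes attains both limits.
\end{corollary}

For example, let $P_{XY}(0,0)=1/2$ and $P_{XY}(0,1)=P_{XY}(1,0)=1/4$. Then
$\sigma^2=(\log3)^2/2$ and $H\approx0.689$. Asymptotically, the redundancies are about
$0.456/d$ and $0.314/b$. By (\ref{eq:block}), block codes of length $d$ lose at least about
$0.447/\sqrt d$.

%%%%%%%%
\section{Nearly balanced and unknown sources}
\label{sec:near}

\subsection{The transition between the two regimes}

For $\mu,a>0$ put $\Phi_\mu(a)=\mu/(e^{\mu a}-1)$, and let $\Phi_0(a)=1/a$.

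\begin{theorem}\label{theorem:near}
Let $P^0$ be a source for the two-decoder system with $H(X|Y)=H(Y|X)=H>0$ and
$\sigma^2>0$, and put $\alpha=4H/\sigma^2$. For every $\epsilon\in(0,1)$ there are $c>0$,
$d_0$, and a neighborhood of $P^0$ among the distributions with the same support, with the
following property. For every $P$ in the neighborhood and every $d\ge d_0$, the redundancy
for $P$ satisfies
\[
  \Phi_\mu\bigl((1+\epsilon)\alpha d\bigr)-2^{-cd}\le\rd(d)\le
  \Phi_\mu\bigl((1-\epsilon)\alpha d\bigr)+2^{-cd},
\]
where $\mu=|H(X|Y)-H(Y|X)|$ is computed under $P$.
\end{theorem}

\begin{proof}
Compute $\imath_j$ and $H_j$ under $P$, and number the decoders so that $H_1=H_2+\mu$. Keep
$\cJ=\{1,2\}$, let $H$ keep its value under $P^0$, and put $G(B)=\lim_TES_T(B)/T-H_1$. One
bound $A$ serves a whole neighborhood of $P^0$.

The proofs of Theorems \ref{theorem:direct} and \ref{theorem:converse} use the values of
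the means only through Hoeffding's inequality. In the construction, define typicality with
the probabilities of $P$ and the entropies of $P^0$. Atypical blocks are then exponentially
rare, uniformly in $P$, as long as $|H_j-H|\le\tau/2$. In the converse it suffices that
$H_jd\le Hd+\beta/2$. Hence, for each $\epsilon'\in(0,1)$,
\begin{equation}
  G\bigl((1+\epsilon')Hd\bigr)-2^{-cd}\le\rd(d)\le G\bigl((1-\epsilon')Hd\bigr)+2^{-cd}
  \label{eq:uniform}
\end{equation}
for all large $d$, uniformly in a neighborhood of $P^0$. If $\mu=0$, Lemma \ref{lemma:two}
finishes the proof.

Let $\mu>0$, and use the notation of (\ref{eq:walk}). We have
\[
  \ln Ee^{\theta\xi_t}=-\mu\theta+\tfrac12\theta^2\Var\xi_t+O(\theta^3)
\]
uniformly near $P^0$. So $Ee^{\theta\xi_t}=1$ has a root $\theta>0$, and
$\theta/\mu\to2/\sigma^2$ as $P\to P^0$. The time averages of $Eo_t$ and $Eu_t$ now tend to
$G(B)$ and $G(B)+\mu$. By (\ref{eq:walk}),
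\[
  e^{\theta(D_{t-1}+\xi_t)}
  =e^{\theta D_t}+e^{\theta B}(e^{\theta o_t}-1)-e^{-\theta B}(1-e^{-\theta u_t}).
\]
Take expectations and average over $t$. For $0\le y\le A$ we have
$\theta y\le e^{\theta y}-1\le\theta ye^{\theta A}$ and
$\theta ye^{-\theta A}\le1-e^{-\theta y}\le\theta y$. It follows that
\[
  \frac{\mu}{e^{2\theta(B+A)}-1}\le G(B)\le\frac{\mu}{e^{2\theta B}-1}.
\]
Substitute this in (\ref{eq:uniform}), with $\epsilon'$ and the neighborhood small enough.
\end{proof}

In particular, suppose that $0<(1+\epsilon)\alpha\mu<c\ln2$. Then every limit point of
$-d^{-1}\ln\rd(d)$ lies between $(1-\epsilon)\alpha\mu$ and $(1+\epsilon)\alpha\mu$. So the
delay exponent vanishes linearly in $\mu$ as the source approaches $P^0$.

\subsection{Universal codes}

Under a delay constraint alone, the distribution need not be known.

\begin{theorem}\label{theorem:universal}
Fix $\cZ$, the maps $f_j$ and $d$. There is one code with delay $d$ whose rate equals
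$H+\rd(d)$ for every positive distribution $P$ on $\cZ$.
\end{theorem}

\begin{proof}
Take a code with delay $d$, an integer $T$ and a word $a\in\cZ^d$. Form a \emph{frame code}
by running the code on $T$ letters and then immediately feeding it $a$. Every decoder can
recover the $T$ letters, and so can locate the end of the frame. Frames can therefore be
concatenated with delay $d$, and the choice of a frame code may depend on all earlier
frames.

For some $a$, the expected length of the frame is at most $E\ell_{T+d}$. Hence, for each
$P$, the infimum of the rates of frame codes is $H+\rd(d)$. There are countably many frame
codes, and the rate of each is a polynomial in $P$.

Enumerate them, and work in rounds. The length of round $i$ is the product of the lengths
$T$ of the first $k_i$ frame codes. Throughout the round, use the one among these whose
rate is least at the type of all previous letters. (The first round uses any frame code.)
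Let $k_i\to\infty$ so slowly that the Lipschitz constants of these rates, the length of the
round and its largest possible output are all $O(i^{1/4})$. The expected distance of the
type from $P$ is $O(i^{-1/2})$. So the expected rate in round $i$ tends to $H+\rd(d)$, and
an unfinished round is negligible.
\end{proof}

%%%%%%%%
\section{Concluding remarks}
\label{sec:conclude}

A shared stream must follow whichever critical decoder currently needs more information.
Delay and memory allow the encoder to average out the difference between the decoders, and
the part that cannot be averaged out is the redundancy. We determined its leading constant
under a memory constraint in every network, and under a delay constraint in the two-decoder
system.

Three questions are not settled here. For general networks, Corollary \ref{cor:general}
leaves a constant factor between the two delay bounds. In the exponential regime we have
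only the asymptotic form of the exponent near balance, for two decoders. Finally, memory
counts states and not computation: the hash functions come from a random choice, and we
give no efficient decoder.

%%%%%%%%
\appendix
\section{Proof of Lemma \ref{lemma:kappa}}

We first show that $\Lambda_u$ is finite and continuous in the uniform norm. Given a
continuous path, choose $h>0$ such that each coordinate varies by at most $1/4$ on every
interval of length $h$. For paths within distance $1/8$ of it, the variation is at most
$1/2$. For such a path, merging a piece of length at most $h$ into a neighboring piece
loses at most 1 in increments and saves 1 in penalty. So the supremum may be restricted to
$q\le u/h+1$. This restricted supremum is finite and Lipschitz in the path.

Since $G$ is monotone, it suffices to consider integers $B$. Fix an integer $u$ and put
$T=uB^2$. Let $W^B$ be the linear interpolation of
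\[
  W^B_j(t/B^2)=\frac1B\bigl(\imath_j(Z^t)-tH\bigr),\qquad t=0,\dots,T .
\]
For this path, changes of coordinate can be moved to grid points without loss. Hence
$\Lambda_u(W^B)=(S_T(B)-TH)/B$. By Donsker's theorem, this variable converges in
distribution to $\Lambda_u(W)$ as $B\to\infty$.

Changing one letter changes $S_T(B)$ by at most $A$. The Efron--Stein inequality therefore
gives $\Var\Lambda_u(W^B)\le A^2u$. A tight sequence with bounded variances is bounded in
$L^2$, so $E\Lambda_u(W^B)\to E\Lambda_u(W)<\infty$. Lemma \ref{lemma:limit} gives
\[
  B\,G(B)\le\frac1uE\Lambda_u(W^B)\le B\,G(B)+\frac1u .
\]
Thus every limit point of $B\,G(B)$ is within $1/u$ of $E\Lambda_u(W)/u$. Letting
$u\to\infty$ shows that both limits exist and agree.

If the functions $\imath_j$, $j\in\cJ$, coincide, switching gains nothing and $G\equiv0$.
Otherwise some difference $\imath_i-\imath_j$ is not identically zero. Its mean is zero, so
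its variance is positive. Restricting the switching sum to these two decoders and applying
Lemma \ref{lemma:two} gives $\kappa\ge\Var(\imath_i(Z)-\imath_j(Z))/4>0$. \qed

%%%%%%%%
\end{document}
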